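# Counting Posterior Modes: How Multimodal Is a Diffusion Step on Gaussian Mixture Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive denoisers for diffusion models are often motivated by the multimodality of the posterior $q(x_{t-1}\mid x_t)$. We determine how many modes this posterior can have on average when the data are a mixture of $K$ Gaussians and $x_t$ comes from the forward process. Let $r>1$ be the factor by which the signal-to-noise ratio grows in the backward step. For $K\ge3$ and $r\le K$, the worst case over all mixtures and all dimensions is $(1+K/r)^{\Theta(r)}$. The upper bound allows arbitrary weights, means and covariances. For $r>2$, the lower bound uses a single isotropic covariance. As $r\to1$, the exponent of $K$ tends to $0$ for a common isotropic covariance and to $1$ for unrestricted covariances. We count all local maxima, including those of negligible mass.

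## 1 Introduction

Diffusion models (Ho et al., 2020) approximate each posterior $q(x_{t-1}\mid x_t)$ by a Gaussian. This posterior can be multimodal, which has motivated adversarial denoisers (Xiao et al., 2022) and soft mixture denoising (Li et al., 2024).

**Known results on multimodal posteriors.** Li et al. (2024, Proposition 3.1) show that a $K$-component Gaussian mixture has $K$-component posteriors. They infer that posteriors can be arbitrarily complex, and they attribute the success of Gaussian denoising to small steps. They do not quantify how the number of modes depends on $K$ and on the step.

Counting components does not settle this question. Two Gaussians in $\mathbb R^D$ can have $D+1$ modes (Ray & Ren, 2012). For $D\ge 2$, a mixture of $K$ Gaussians can have $\binom KD+K$ modes (Améndola et al., 2019). Even identical isotropic components can produce superlinearly many (Edelsbrunner et al., 2013). The number is always finite (Améndola & Rodriguez, 2026), but the general upper bounds are exponential in $K^2$ and, for unequal covariances, grow with $D$ (Nguyen, 2026).

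**Our counting theorems.** Those results concern one fixed density. A denoiser instead meets a random posterior, since $x_t$ contains Gaussian noise. We show that this noise reduces the expected number of modes to a polynomial in $K$, in every dimension. We then construct data showing that the degree of the polynomial has the right order.

**Contributions.** Let $r=1+h$ be the ratio of the signal-to-noise ratios at times $t-1$ and $t$.

1. Every $K$-component mixture has at most $\binom{K+n-1}{n}$ posterior modes on average, where $n=\lceil6r\rceil$.
2. For $1<h\le K$, some mixture with a common isotropic covariance, in a suitable dimension, has $(1+K/h)^{\Omega(h)}$ posterior modes on average.
3. For $h\le1/3$, the worst case over all dimensions lies between $K-1$ and $K^{1+h^2}$. With a common isotropic covariance it falls to $K^{\Theta(h)}$, for fixed $h$ as $K\to\infty$.

## 2 Background: Posteriors in Discrete Time

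The forward process is $q(x_t\mid x_{t-1})=\mathcal N(\sqrt{\alpha_t}\,x_{t-1},\beta_tI)$, where $\beta_t\in(0,1)$, $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\prod_{s\le t}\alpha_s$. Put $\mathrm{SNR}_t=\bar\alpha_t/(1-\bar\alpha_t)$. We fix $t\ge2$ and measure the step by
$$r=\frac{\mathrm{SNR}_{t-1}}{\mathrm{SNR}_t},\qquad h=r-1=\frac{\beta_t}{\alpha_t-\bar\alpha_t}.$$

The data distribution is $q(x_0)=\sum_{k=1}^Kw_k\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^D$. We allow singular covariances, including point masses. Requiring $\Sigma_k\succ0$ would not change the suprema below (Appendix A). A *mode* is a local maximum of a density.

## 3 Theory: The Step Size Controls the Number of Modes

We first define the quantity of interest. We then bound it for general steps and refine the bounds for small ones.

### 3.1 The Mean Mode Count

Li et al. (2024) average their local denoising error over $x_t\sim q(x_t)$. We average the number of modes in the same way.

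**Definition 3.1 (Mean Mode Count).** Let
$$\mathcal P_t=\mathbb E_{x_t\sim q(x_t)}\big[\#\{\text{modes of }q(\,\cdot\mid x_t)\}\big].$$
Let $\mathcal P(K,h)$ be the supremum of $\mathcal P_t$ over all dimensions and all mixtures with at most $K$ components. Let $\mathcal P^{\rm iso}(K,h)$ be the same supremum restricted to $\Sigma_1=\dots=\Sigma_K=\delta I$, with $\delta\ge0$.

Both suprema depend on the schedule only through $h$ (Appendix A).

**Remark 3.1.** We do not use Theorem 3.1 of Li et al. (2024), which asserts that the local KL error can be made arbitrarily large at every step. In fixed dimension this cannot hold for $t\ge2$. By convexity, that error is at most the variational loss $\mathcal L_{t-1}$ of the zero noise predictor, which is finite and independent of the data.

### 3.2 Matching Upper and Lower Bounds

**Theorem 3.1 (Dimension-free Upper Bound).** For every $h>0$, every dimension and every $K$-component Gaussian mixture,
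$$\mathcal P_t\le\binom{K+n-1}{n},\qquad n=\lceil6r\rceil .$$

*Proof.* See Appendix B.

No separation or conditioning assumption is needed. Our main result shows that the degree $n$ cannot be reduced by more than a constant factor.

**Theorem 3.2 (Matching Lower Bound).** There is an absolute constant $c>0$ such that, for $K\ge2$ and $1<h\le K$,
$$\mathcal P^{\rm iso}(K,h)\ge(1+K/h)^{ch}.$$

*Proof.* See Appendix D.

**Corollary 3.1 (Growth Law).** There is an absolute constant $c'>0$ such that, for $K\ge3$ and $1<r\le K$,
$$(1+K/r)^{c'r}\le\mathcal P(K,h)\le(1+K/r)^{18r}.$$

*Proof.* See Appendix D.

> **Takeaway:** At a fixed step size, the posterior has polynomially many modes on average. The worst-case degree is proportional to the ratio of signal-to-noise ratios.

### 3.3 Small Steps

**Theorem 3.3 (Equal and Unequal Covariances).**

(a) For fixed $0<h\le1$,
$$K^{\frac{2h}{1+h^2}-o(1)}\le\mathcal P^{\rm iso}(K,h)\le K^{\frac{4h}{(1+h)^2}}.$$
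The upper bound holds for every $K$, and $o(1)$ refers to $K\to\infty$.

(b) For every $h>0$, $\mathcal P(K,h)\ge K-1$. Two distinct isotropic covariances suffice for this bound. For $h\le1/3$, $\mathcal P(K,h)\le K^{1+h^2}$.

*Proof.* See Appendix E.

> **Takeaway:** With a common isotropic covariance and fixed $K$, small steps make the posterior unimodal with high probability, uniformly in the dimension. With unequal covariances and $K\ge3$, no step size achieves this uniformly in the dimension.

## 4 Construction: Modes That Survive the Noise

Theorem 3.2 rests on the following construction.

**Proposition 4.1 (Many Modes on Average).** There are absolute constants $h_0,K_0\ge2$ and $c_0>0$ with the following property. If $h\ge h_0$ and $K\ge K_0h$, then some distribution on at most $K$ points in dimension $D=\lceil c_0h\ln(K/h)\rceil$ has $\mathcal P_t\ge e^D$.

*Proof.* See Appendix C.

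**What must be built.** Take points $a_k$ and weight them in proportion to $e^{y\cdot a_k}$. Let $m(y)$ and $C(y)$ be their weighted mean and covariance. We need a large volume of vectors $y$ for which $m(y)\approx y$ and $C(y)\prec I$.

**Transverse stability.** We perturb a Gaussian by Poisson jumps in $O(D)$ random directions. For a given $y$ near a large sphere, with probability at least $e^{-600D}$, the tilted law has mean near $y$ and variance below $1$ in all directions orthogonal to $y$. Bounding the number of optima through such a first moment follows the study of random landscapes (Auffinger et al., 2013).

**Radial stability.** The variance along $y$ is still too large. We therefore draw a finite sample that only just reaches the tilted mean. This cuts off half of the tilted law and lowers its radial variance by a constant factor. The same effect causes freezing in the random energy model (Derrida, 1981).

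**Sampling error.** Matrix concentration would cost a factor $\ln D$ in the number of points. We avoid this loss with the interlacing polynomials of Marcus et al. (2015).

## 5 Future Work

We have determined the logarithm of the worst-case mean mode count up to absolute constants, for $K\ge3$ and $r\le K$. The constant in the lower bound is extremely small. The exact exponents remain open, as does the range $r\gg K$. Our lower bounds hold in expectation and count modes regardless of their mass, so they do not imply a large KL error. A count weighted by basin mass would be a natural next object.

## References

- C. Améndola, A. Engström and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 2019. arXiv:1702.05066.
- C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.
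- A. Auffinger, G. Ben Arous and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk. *Discrete Comput. Geom.*, 2013.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Y. Li, B. van Breugel and M. van der Schaar. Soft mixture denoising: beyond the expressive bottleneck of diffusion models. *ICLR*, 2024. arXiv:2309.14068.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015. arXiv:1306.3969.
- H. D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.
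- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Z. Xiao, K. Kreis and A. Vahdat. Tackling the generative learning trilemma with denoising diffusion GANs. *ICLR*, 2022.

## Appendix A: A Formula for the Mean Mode Count

Throughout, $G$ and $G'$ are independent standard Gaussian vectors, and $\phi$ is the density of $\mathcal N(0,I/h)$. For symmetric $X$, let $\det_+X=\det X$ if $X\succ0$, and $\det_+X=0$ otherwise.

**Normalization.** Let $\tilde\beta_t=\beta_t(1-\bar\alpha_{t-1})/(1-\bar\alpha_t)$, and put
$$u=\sqrt{h\,\mathrm{SNR}_t}\;x_0,\qquad b=\frac{x_t}{\sqrt{h(1-\bar\alpha_t)}},\qquad v=\tilde\beta_t^{-1/2}\Big(x_{t-1}-\frac{\sqrt{\alpha_t}(1-\bar\alpha_{t-1})}{1-\bar\alpha_t}x_t\Big).$$
The Gaussian formulas for $q(x_t\mid x_0)$ and $q(x_{t-1}\mid x_t,x_0)$ (Ho et al., 2020) become
$$b=u/h+G/\sqrt h,\qquad v=u+G',\tag{1}$$
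with $G,G'$ independent of $u$. Hence
$$q(v\mid b)\propto e^{-|v|^2/2+\psi(v+b)},\qquad \psi(y)=\ln\mathbb E\exp\Big(y\cdot u-\frac r{2h}|u|^2\Big).$$

**Counting.** Let $F(y)=y-\nabla\psi(y)$. With $y=v+b$, the critical points of the posterior solve $F(y)=b$, and the Hessian of its logarithm is $-\nabla F(y)$. By Sard's theorem, all critical points are nondegenerate for almost every $b$. The area formula gives the Kac–Rice identity
$$\mathcal P_t=\int{\det}_+(\nabla F(y))\,Q(F(y))\,dy,\qquad Q(b)=\mathbb E\,\phi(b-u/h).\tag{2}$$
If each $\Sigma_k$ is replaced by $\Sigma_k+\delta I$, the integrand converges pointwise as $\delta\downarrow0$. By Fatou's lemma, positive definite covariances give the same suprema.

**Components.** Write $e^\psi=\sum_ke^{\psi_k}$, with one term per component. Put $p_k=e^{\psi_k-\psi}$ and $F_k(y)=y-\nabla\psi_k(y)$.

Each $\psi_k$ is quadratic. Its Hessian is the covariance of a Gaussian reweighted by $e^{-r|u|^2/2h}$, so it lies between $0$ and $(h/r)I$. Thus $F_k$ is affine, and its symmetric linear part $A_k$ satisfies
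$$r^{-1}I\preceq A_k\preceq I .$$

For $k\sim p(y)$, let $\bar A=\mathbb EA_k$ and $C=\operatorname{Cov}(F_k(y))$. Then $F=\mathbb EF_k$ and $\nabla F=\bar A-C$. Since $\bar A\preceq I$,
$${\det}_+\nabla F\le\det\bar A\;e^{-\operatorname{tr}(\bar A^{-1}C)}\le\det\bar A\;e^{-\operatorname{tr}C}.\tag{3}$$

**A common isotropic covariance.** Suppose that all $\Sigma_k=\delta I$. After rescaling, $(x_{t-1},x_t)$ is a Brownian motion started at a random center and observed at times $\delta+1/\mathrm{SNR}_{t-1}$ and $\delta+1/\mathrm{SNR}_t$. This is the point-mass model with step $h/(1+\delta\,\mathrm{SNR}_{t-1})$. Therefore $\mathcal P^{\rm iso}(K,h)$ equals the supremum over point-mass models with steps in $(0,h]$. In particular, it is nondecreasing in $h$.

## Appendix B: Proof of Theorem 3.1

Since $Q$ is a mixture of translates of $\phi$, it suffices to bound (2) with $Q=\phi(\cdot-b_0)$, for arbitrary $b_0$. We dominate the integrand by a finite family of Gaussian functions. The argument is a determinant version of Maurey's sampling method (Pisier, 1981).

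For a multiset $S=\{k_1,\dots,k_n\}$, define
$$\hat F=\frac1n\sum_iF_{k_i},\qquad \hat A=\frac1n\sum_iA_{k_i},\qquad \hat V=\frac1n\sum_i(A_{k_i}-\hat A)^2,$$
$$\rho_S(y)=\det(\hat A^2+\hat V/r)^{1/2}\,\phi(\hat F(y)-b_0)\exp\Big(-\frac h{2rn}\sum_i|F_{k_i}(y)-\hat F(y)|^2\Big).$$
The combined exponent is a nonpositive quadratic function with Hessian $-h(\hat A^2+\hat V/r)$. Hence $\int\rho_S\le1$.

Fix $y$, and draw $k_0,k_1,\dots,k_n$ independently from $p(y)$. We claim that
$$\tfrac12\,\mathbb E\ln\det(\hat A^2+\hat V/r)\ge\ln\det\bar A.\tag{4}$$
Put $U=\mathbb E\|\hat A^{-1}(A_{k_1}-A_{k_2})\|_F^2$.

**The gain from $\hat V$.** We have $\hat V\preceq\frac1n\sum_iA_{k_i}^2\preceq\hat A$. Thus $X=r^{-1}\hat A^{-1}\hat V\hat A^{-1}$ satisfies $0\preceq X\preceq I$, and so $\frac12\ln\det(I+X)\ge\frac13\operatorname{tr}X$. Also $\hat V=\frac1{2n^2}\sum_{i,j=1}^n(A_{k_i}-A_{k_j})^2$. Therefore
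$$\tfrac12\mathbb E\ln\det(\hat A^2+\hat V/r)-\mathbb E\ln\det\hat A\ge\frac{n-1}{6nr}U\ge\frac{5U}{6n}.$$

**The loss from sampling.** Let $\Delta=A_{k_0}-A_{k_1}$. Obtain $\hat A'$ from $\hat A$ by replacing $k_1$ with $k_0$, and obtain $\hat A''$ by replacing $k_2$ with $k_0$. Concavity of $\ln\det$ and exchangeability give
$$\begin{aligned}\ln\det\bar A-\mathbb E\ln\det\hat A&\le\mathbb E\operatorname{tr}\big(\hat A^{-1}(\bar A-\hat A)\big)=\mathbb E\operatorname{tr}(\hat A^{-1}\Delta)\\&=\tfrac12\mathbb E\operatorname{tr}\big((\hat A^{-1}-\hat A'^{-1})\Delta\big)\\&=\frac1{2n}\mathbb E\operatorname{tr}(\hat A^{-1}\Delta\hat A'^{-1}\Delta)\le\frac1{2n}\mathbb E\|\hat A^{-1}\Delta\|_F^2 .\end{aligned}$$
The last step is Cauchy–Schwarz. Now $\|\hat A^{-1}\hat A''\|\le1+r/n\le7/6$ and $\mathbb E\|\hat A''^{-1}\Delta\|_F^2=U$. The loss is therefore at most $49U/(72n)$, which does not exceed the gain. This proves (4).

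**Conclusion.** We have $\mathbb E|\hat F-b_0|^2=|F-b_0|^2+\operatorname{tr}C/n$ and $\mathbb E\frac1n\sum_i|F_{k_i}-\hat F|^2\le\operatorname{tr}C$. Together with (4), this yields
$$\mathbb E\ln\rho_S(y)\ge\ln\det\bar A+\ln\phi(F(y)-b_0)-\frac h2\Big(\frac1n+\frac1r\Big)\operatorname{tr}C.$$
The factor $\frac h2(\frac1n+\frac1r)$ is at most $1$. By (3),
$${\det}_+(\nabla F(y))\,\phi(F(y)-b_0)\le\max_S\rho_S(y)\le\sum_S\rho_S(y).$$
There are $\binom{K+n-1}n$ multisets. Integrating over $y$ finishes the proof. ∎

## Appendix C: Proof of Proposition 4.1

### C.1 A determinant bound

**Lemma C.1.** Let $D\ge2$. Let $v_1,\dots,v_M\in\mathbb R^D$ be independent, with $\sum_k\mathbb Ev_kv_k^\top\preceq sI$ and $\mathbb E|v_k|^2\le\eta$, where $s,\eta>0$. If $\lambda>\lambda_0=(\sqrt s+\sqrt\eta)^2$, then
$$\mathbb E\,{\det}_+\Big(\lambda I-\sum_kv_kv_k^\top\Big)\ge(\lambda-\lambda_0)^D.$$

*Proof.* Replacing each $v_k$ by its conditional expectation on a finite partition preserves the hypotheses. By bounded convergence along refining partitions, we may assume finite supports. Adding short deterministic vectors only decreases $\det_+$, so we may also assume $\sum_k\mathbb Ev_kv_k^\top=sI$.

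To each assignment of an initial segment of the vectors, attach its probability times the conditional expectation of $\det(xI-\sum_kv_kv_k^\top)$. These polynomials form a tree in which each parent is the sum of its children. Marcus et al. (2015, Theorems 4.1, 4.5, 5.1 and Corollary 4.4) prove that:

- all these polynomials are real-rooted;
- the children of each node have a common interlacing;
- the top polynomial has no root above $\lambda_0$.

Call a node *good* if all its roots are below $\lambda$. The top node is good, and its value at $\lambda$ is at least $(\lambda-\lambda_0)^D$.

Consider a good node. Common interlacing gives a point $x_*$ lying between the two largest roots of every child. All children are nonpositive at $x_*$, so the parent is too, and hence $x_*<\lambda$. A child that is not good therefore has $\lambda$ between its two largest roots, and is nonpositive at $\lambda$.

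So the value of a good node at $\lambda$ is at most the sum of the values of its good children. Iterating, the top value is at most the sum over good leaves. That sum is the expectation in the lemma. ∎

### C.2 Random directions

The probability bound in the next lemma does not depend on $\theta$, while the error in (iii), relative to the gap in (ii), shrinks like $1/\theta$.

**Lemma C.2.** For every $\theta\ge1$ there are $\ell\in\mathbb N$, $\gamma\in(0,1)$, $\Gamma\in[1,2]$ and $B\ge1$ such that the following holds for all large $D$. Let $g_1,\dots,g_{\ell D}$ be independent standard Gaussians in $\mathbb R^D$. Fix $\xi$ with $1-1/D\le|\xi|\le1$, and put
$$\hat\xi=\xi/|\xi|,\qquad c_i=\frac{e^{\theta\xi\cdot g_i-\theta^2/2}}{\ell D},\qquad S=\sum_ic_ig_ig_i^\top .$$
With probability at least $e^{-600D}$:

(i) $\max_i|\hat\xi\cdot g_i|\le B$ and $\|S\|\le B$;

(ii) $\zeta^\top S\zeta\le\Gamma-\gamma$ for every unit vector $\zeta\perp\xi$;

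(iii) $\big|\theta^{-1}\sum_ic_ig_i-\Gamma\xi\big|\le3\gamma/\theta$.

*Proof.* Put
$$\gamma=e^{\theta^2/2}/\sqrt\ell,\qquad \varpi=24\gamma e^{-\theta^2},\qquad z_0=\frac{\ln\ell}{4\theta}.$$
Let $\mathbb P_1$ change the law of the coordinates $z_i=\hat\xi\cdot g_i$ and leave the orthogonal parts unchanged. Under $\mathbb P_1$, the $z_i$ are independent with law $(1-\varpi)\mathcal N(0,1)+\varpi\mathcal N(\theta,1)$, conditioned on $|z_i|\le z_0$.

As $\ell\to\infty$, this conditioning changes the expectations below by less than any power of $1/\ell$. Before conditioning, the likelihood ratio of one coordinate has second moment $1+\varpi^2(e^{\theta^2}-1)\le1+576/\ell$. After conditioning, it is at most $1+577/\ell$ for large $\ell$. For $f(z)=e^{\theta z-\theta^2/2}$, Gaussian integration gives
$$\mathbb E_1f=1-\varpi+24\gamma+o(\gamma),\qquad \mathbb E_1f^2=(1+o(1))\ell\gamma^2,$$
$$\Gamma:=\theta^{-1}\mathbb E_1[zf(z)]=1-\varpi+48\gamma+o(\gamma).$$

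Fix a large $\ell$ and let $D\to\infty$. The $z_i$ are bounded and $|\xi|\to1$. By the law of large numbers, with $\mathbb P_1$-probability tending to one uniformly in $\xi$,
$$\sum_ic_i\le\Gamma-23\gamma,\qquad D\sum_ic_i^2\le2\gamma^2,\qquad\Big|\theta^{-1}\sum_ic_iz_i-\Gamma|\xi|\Big|\le\gamma/\theta.$$
Also $D\max_ic_i\le\ell^{-3/4}\le\gamma$. Condition on such $z_i$.

For a unit $\zeta\perp\xi$, the inequality of Laurent & Massart (2000, Lemma 1) gives
$$\Big|\zeta^\top S\zeta-\sum_ic_i\Big|\le2\Big(x\sum_ic_i^2\Big)^{1/2}+2x\max_ic_i$$
except with probability $2e^{-x}$. For $x=3D$, the right side is at most $11\gamma$. A $1/4$-net of size $9^D$ then gives the bound $22\gamma$ for all such $\zeta$, with probability tending to one. This proves (ii).

The part of $\sum_ic_ig_i$ orthogonal to $\xi$ is a centered Gaussian with variance at most $2\gamma^2/D$ per coordinate. Its norm is at most $2\gamma$ with probability tending to one, which gives (iii). Since $S\succeq0$, its norm is at most the sum of the norms of its radial and transverse blocks. So (i) holds with $B=2z_0^2+2$.

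The three properties thus have $\mathbb P_1$-probability at least $1/2$. By Cauchy–Schwarz, their original probability is at least $\frac14(1+577/\ell)^{-\ell D}\ge e^{-600D}$. ∎

### C.3 The base distribution

Fix $\theta=e^{612}$ and the constants of Lemma C.2. Constants in $O(\cdot)$ depend only on these. We will fix a small $\kappa>0$. Put
$$\varepsilon=\kappa\gamma/2,\qquad\sigma^2=1-\kappa\Gamma.$$

For $R\ge\kappa^{-1/2}$, and given the $g_i$, let $\nu$ be the law of
$$a=\sigma G+\frac\theta R\sum_i\Pi_ig_i,$$
where the $\Pi_i$ are independent Poisson variables with mean $\kappa R^2e^{-\theta^2/2}/(\theta^2\ell D)$. This law does not depend on $\xi$.

For $y=R\xi$, let $\nu_y(da)\propto e^{y\cdot a}\nu(da)$, and let $\bar m$ be its mean. Define
$$H=\mathrm{KL}(\nu_y\|\nu),\qquad E=\{a:y\cdot(a-\bar m)\le0\},\qquad\bar a=\bar m-\hat\xi.$$

**Lemma C.3.** If $\kappa$ is a sufficiently small constant and (i)–(iii) hold, then:

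(a) $|\bar m-y|\le6\varepsilon R/\theta$ and $0\le H\le R^2$;

(b) $\nu(E^c)\le e^{-H}/R$, and the density $L=d\nu_y(\cdot\mid E)/d\nu(\cdot\mid E)$ is at most $3e^H$;

(c) $\mathbb E_{\nu_y}[(a-\bar a)(a-\bar a)^\top\mid E]\preceq(1-\varepsilon)I$.

*Proof.* Tilting shifts the Gaussian part by $\sigma^2y$ and changes the Poisson means to $\lambda_i=\kappa R^2c_i/\theta^2$. So under $\nu_y$ we can write $a=\bar m+\sigma G+P$. Here $P$ is an independent centered Poisson sum with covariance $\kappa S$, and
$$\bar m-y=\kappa R\Big(\theta^{-1}\sum_ic_ig_i-\Gamma\xi\Big).$$
With $s_i=\theta\xi\cdot g_i=O(1)$, we also have
$$H=\tfrac12\sigma^2|y|^2+\sum_i\lambda_i(s_i-1+e^{-s_i})\le\tfrac12R^2+O(\kappa R^2).$$
Together with (iii), these formulas prove (a).

For a scalar standard Gaussian $z$ and $j=0,1,2$, let
$$f_j(s)=\mathbb E\big[(\sigma z+s+1)^j\,\mathbf 1\{\sigma z+s\le0\}\big].$$
The functions $f_0$ and $f_1$ are $O(1)$-Lipschitz, and $|f_2(s)-f_2(0)|=O(|s|+s^2)$. Moreover $f_0(0)=1/2$ and $f_2(0)=1-\sqrt{2/\pi}+O(\kappa)$. Put $Y=\hat\xi\cdot P$, so that $\mathbb EY^2=O(\kappa)$. Then
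$$\nu_y(E)=\mathbb Ef_0(Y)=\tfrac12+O(\sqrt\kappa)\ge\tfrac13 .$$

We have $d\nu_y/d\nu=e^{H+|y|W}$, where $W=\hat\xi\cdot(a-\bar m)$. This is at most $e^H$ on $E$, so $L\le3e^H$. Under $\nu_y$, the density of $W$ is at most $1/(\sigma\sqrt{2\pi})\le1/2$. Hence
$$\nu(E^c)=e^{-H}\,\mathbb E_{\nu_y}\big[e^{-|y|W}\mathbf 1\{W>0\}\big]\le\frac{e^{-H}}{2|y|}\le\frac{e^{-H}}R.$$
This proves (b).

For (c), call the matrix $\Omega$. Fix a unit $\zeta\perp\xi$ and put $X=\zeta\cdot P$. The jumps of $Y$ have size at most $\theta B/R$. The fourth-cumulant formula for Poisson sums therefore gives
$$\mathbb EX^2Y^2\le\mathbb EX^2\,\big(3\,\mathbb EY^2+\theta^2B^2/R^2\big)=O(\kappa^2).$$
By Cauchy–Schwarz, $\mathbb E[X^2|Y|]=O(\kappa^{3/2})$. Using $\mathbb EX=0$ and (ii), we obtain
$$\begin{aligned}\hat\xi^\top\Omega\hat\xi&=\frac{\mathbb Ef_2(Y)}{\nu_y(E)}=2-2\sqrt{2/\pi}+O(\sqrt\kappa)\le\tfrac12,\\ \hat\xi^\top\Omega\zeta&=\frac{\mathbb E[X(f_1(Y)-f_1(0))]}{\nu_y(E)}=O(\kappa),\\ \zeta^\top\Omega\zeta&=\sigma^2+\frac{\mathbb E[X^2f_0(Y)]}{\nu_y(E)}\le1-\kappa\gamma+O(\kappa^{3/2}).\end{aligned}$$
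At a unit vector $s\hat\xi+s'\zeta$, the cross term is at most $s^2/4+O(\kappa^2)s'^2$. The quadratic form is thus at most
$$\tfrac34s^2+\big(1-\kappa\gamma+O(\kappa^{3/2})\big)s'^2\le1-\varepsilon .\qquad∎$$

### C.4 Sampling the data points

Now $\kappa$ and $\varepsilon$ are fixed. Set
$$R^2=\tfrac12\ln(K/h),\qquad D=\lceil h(7\varepsilon R/\theta)^2\rceil,$$
which corresponds to $c_0=49\varepsilon^2/(2\theta^2)$. By choosing $h_0$ and $K_0$ large, we may assume that $h$, $R$ and $D$ exceed any required constant, and that $R^2\le D\le hR^2$.

Build a random data distribution as follows.

1. Draw the $g_i$, and draw $j$ uniformly from $\{0,\dots,\lfloor R^2\rfloor\}$.
2. Draw $M=\lceil DRe^j\rceil$ independent points $a_k$ from $\nu$.
3. Discard the points with $|a_k|^2>hD$.
4. Let $u$ take the remaining values with probabilities proportional to $e^{r|a_k|^2/2h}$. If none remain, let $u=0$.

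The number of points is at most $2hR^3e^{R^2}\le he^{2R^2}=K$.

With these weights, $p_k(y)\propto e^{y\cdot a_k}$. Let $m(y)$ and $C(y)$ be the mean and covariance of the retained points under $p(y)$. Then $F(y)=y-m(y)$ and $\nabla F=I-C$. Define
$$\Phi(y)={\det}_+(I-C(y))\,\mathbf 1\{|y-m(y)|^2\le D/h\},$$
with $\Phi=0$ if no point remains. If $|b|^2\le D/h$, every retained point has $|b-a_k/h|^2\le4D/h$. So (2) gives
$$\mathcal P_t\ge(h/2\pi)^{D/2}e^{-2D}\int\Phi(y)\,dy.\tag{5}$$

**Conditioning at one point.** Fix $y=R\xi$ with $1-1/D\le|\xi|\le1$. With probability at least $e^{-600D}/(R^2+1)$, properties (i)–(iii) hold and $j=\lfloor H\rfloor$. Condition on such $g_i$ and $j$. Then
$$DRe^{H-1}\le M\le2DRe^H.$$
By Lemma C.3(b), all $M$ samples lie in $E$ with probability at least $e^{-2M\nu(E^c)}\ge e^{-4D}$. Condition on this event too. The samples are now independent with law $\nu(\cdot\mid E)$.

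Put $\lambda=1-\varepsilon/4$ and
$$\omega_k=\frac{L(a_k)}M\mathbf 1\{|a_k|^2\le hD\},\qquad Z=\sum_k\omega_k,\qquad V=\sum_k\omega_k(a_k-\bar a)(a_k-\bar a)^\top .$$

**The matrix $V$.** By Lemma C.3(c), the vectors $\sqrt{\omega_k}(a_k-\bar a)$ satisfy Lemma C.1 with $s=1-\varepsilon$ and $\eta=D/M\le1/R$. For large $R$, this gives
$$\mathbb E\,{\det}_+(\lambda I-V)\ge(\varepsilon/2)^D.$$

**The total weight $Z$.** Since $|\bar a|\le2R$, we have $\mathbb E_{\nu_y}[|a|^2\mid E]\le8R^2+2D\le10D$. Markov's inequality gives
$$1\ge\mathbb EZ\ge1-10/h\ge1-\varepsilon/8.$$
Also $\omega_k\le9/(DR)$, so $\sum_k\mathbb E\omega_k^2\le9/(DR)$.

For independent nonnegative variables, the inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's method give $\mathbb P(Z\le\mathbb EZ-s)\le\exp\big(-s^2/(2\sum_k\mathbb E\omega_k^2)\big)$. Hence, for large $R$,
$$\mathbb P(Z<\lambda)\le e^{-\varepsilon^2RD/1152}\le\tfrac12(\varepsilon/2)^D.$$

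**Combining the two.** Suppose that $Z\ge\lambda$ and $V\prec\lambda I$. Since $p_k(y)=\omega_k/Z$,
$$C(y)+(m(y)-\bar a)(m(y)-\bar a)^\top=V/Z\preceq V/\lambda\prec I.$$
It follows that $I-C(y)\succeq\lambda I-V$ and $|m(y)-\bar a|\le1$. By Lemma C.3(a),
$$|y-m(y)|\le6\varepsilon R/\theta+2\le\sqrt{D/h}.$$
Thus $\Phi(y)\ge\det_+(\lambda I-V)\mathbf 1\{Z\ge\lambda\}$. This determinant is at most $1$, so the conditional expectation of $\Phi(y)$ is at least $\frac12(\varepsilon/2)^D$. Removing the conditioning,
$$\mathbb E\,\Phi(y)\ge\frac{e^{-604D}(\varepsilon/2)^D}{2(R^2+1)}.$$

**Integrating.** The shell of admissible $y$ has at least half the volume of the ball of radius $R$. That ball contains a cube of side $2R/\sqrt D$. Also $\sqrt{h/D}\ge\theta/(14\varepsilon R)$. By (5) and Tonelli's theorem,
$$\mathbb E\,\mathcal P_t\ge\frac1{4(D+1)}\Big(\frac{e^{-606}\,\theta}{14\sqrt{2\pi}}\Big)^D\ge\frac{11^D}{4(D+1)}>e^D.$$
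Some realization of the data distribution therefore has $\mathcal P_t\ge e^D$. ∎

## Appendix D: Proofs of Theorem 3.2 and Corollary 3.1

**Simplex data.** Let $u$ be uniform on points $\Lambda\mathbf e_k$, where the $\mathbf e_k$ are coordinate vectors and $\Lambda>2$. Then
$$q(v\mid b)\propto\sum_ke^{\Lambda b_k}e^{-|v-\Lambda\mathbf e_k|^2/2}.$$
Suppose that
$$\sum_{j\ne k}e^{\Lambda b_j}\le\tfrac14e^{\Lambda b_k+\Lambda^2-2\Lambda}.\tag{6}$$
On the unit ball around $\Lambda\mathbf e_k$, the other terms then total at most a quarter of the peak of term $k$. On its boundary, term $k$ equals $e^{-1/2}$ times that peak. Since $e^{-1/2}+\frac14+\frac1{10}<1$, the ball contains a mode. This remains true after adding any nonnegative continuous function bounded by a tenth of the peak. The balls for different $k$ are disjoint.

If $u=\Lambda\mathbf e_J$, then (1) gives
$$\Lambda b_j=(\Lambda^2/h)\mathbf 1\{j=J\}+\Lambda G_j/\sqrt h.\tag{7}$$
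For $h>1$ and $\Lambda\to\infty$, condition (6) holds for all $k$ with probability tending to one. Hence $\mathcal P^{\rm iso}(K,h)\ge K$ for $h>1$.

**Theorem 3.2.** If $1<h<K_0h_0$, then
$$\mathcal P^{\rm iso}(K,h)\ge K\ge(1+K)^{1/2}\ge(1+K/h)^{h/(2K_0h_0)}.$$
If $K_0h_0\le h\le K$, apply Proposition 4.1 with step $h/K_0$. By the monotonicity shown in Appendix A,
$$\mathcal P^{\rm iso}(K,h)\ge(K_0K/h)^{c_0h/K_0}\ge(1+K/h)^{c_0h/K_0}.\qquad∎$$

**Corollary 3.1.** In Theorem 3.1 we have $r\le n\le7r$. Since $1+K/r\ge2$,
$$\binom{K+n-1}n\le\big(e(1+K/r)\big)^{7r}\le(1+K/r)^{18r}.$$
For $r>2$, the lower bound follows from Theorem 3.2 and $h\ge r/2$. For $r\le2$, Theorem 3.3(b) gives $\mathcal P(K,h)\ge K-1\ge(1+K/r)^{r/4}$. ∎

## Appendix E: Proof of Theorem 3.3

**A pointwise bound.** Let $h\le1$ and fix $b_0$. Define
$$\rho_k(y)=\det A_k\;\phi(F_k(y)-b_0),\qquad X_{jk}(y)=\frac{r^2}4\|A_j-A_k\|_F^2-\frac14|F_j(y)-F_k(y)|^2 .$$
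Each $\rho_k$ is a probability density. Draw $j,k$ independently from $p(y)$. Taylor's theorem on the set $\{A\succeq I/r\}$ gives
$$\ln\det\bar A\le\mathbb E\ln\det A_k+\frac{r^2}4\mathbb E\|A_j-A_k\|_F^2 .$$
Also $\ln\phi(F-b_0)=\mathbb E\ln\phi(F_k-b_0)+\frac h2\operatorname{tr}C$ and $\operatorname{tr}C=\frac12\mathbb E|F_j-F_k|^2$. So (3) and Jensen's inequality yield
$${\det}_+(\nabla F)\,\phi(F-b_0)\le\sum_{j,k}p_jp_k\,\rho_k\,e^{X_{jk}}.\tag{8}$$

**Upper bound in (a).** The exponent $4h/(1+h)^2$ increases on $(0,1]$. By Appendix A, we may therefore assume that $u$ takes values $a_k$ with probabilities $w_k>0$. Then $A_k=I$ and $X_{jk}\le0$. Equations (2) and (8) give
$$\mathcal P_t\le\sum_{j,k}T_{jk},\qquad T_{jk}=w_j\,\mathbb E\,p_k\big(a_k+a_j/h+G/\sqrt h\big).$$

Put $d_{jk}=a_k-a_j$. At the random argument above, direct substitution gives
$$\frac{w_jp_k}{w_kp_j}=\exp\Big(\frac{d_{jk}\cdot G}{\sqrt h}-\frac{1-h}{2h}|d_{jk}|^2\Big).\tag{9}$$
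Shifting the mean of $G$ by $d_{jk}/\sqrt h$ shows that $T_{jk}e^{-|d_{jk}|^2/2}=w_k\,\mathbb E\,p_j(ra_k/h+G/\sqrt h)$. Therefore
$$\sum_{j,k}T_{jk}e^{-|d_{jk}|^2/2}=1.$$

Next let $s=(1-h)/2$ and $\eta=(1-h)^2/(4h)$. From $p_k\le(p_k/p_j)^s$ and (9), we get $T_{jk}\le w_j^{1-s}w_k^se^{-\eta|d_{jk}|^2/2}$. Hence
$$\sum_{j,k}T_{jk}e^{\eta|d_{jk}|^2/2}\le\sum_jw_j^{1-s}\sum_kw_k^s\le K.$$
Hölder's inequality between these two sums gives $\sum_{j,k}T_{jk}\le K^{1/(1+\eta)}=K^{4h/(1+h)^2}$.

**Lower bound in (a).** Use the simplex data with
$$\tau=\sqrt{2\ln K},\qquad s=\frac{1+h}{1+h^2}\in[1,2],\qquad\Lambda=s\tau\sqrt h.$$
Fix $k\ne J$, and consider three independent events:
$$G_J\le-(s-1)\tau,\qquad\sum_{j\ne J,k}e^{\tau G_j}\le2e^{\tau^2},\qquad G_k\ge(1-hs)\tau+3.$$
By (7), the first two make the left side of (6) at most $5e^{s\tau^2}$. The third makes its right side at least $\frac14e^{s\tau^2+\tau}$. So (6) holds for large $K$.

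The second event has probability at least $1/2$, by Markov's inequality. Gaussian tail estimates and summation over $k$ give
$$\mathcal P_t\ge K^{1-(s-1)^2-(1-hs)^2-o(1)}=K^{2h/(1+h^2)-o(1)}.$$

**Upper bound in (b).** Let $h\le1/3$. Under $\rho_k$, the vector $y$ is Gaussian with covariance at least $I/h$. The eigenvalues $d_i$ of $A_j-A_k$ satisfy $x_i:=r^2d_i^2/h^2\in[0,1]$. Gaussian integration gives
$$\mathbb E_{\rho_k}e^{X_{jk}/h^2}\le\prod_ie^{x_i/4}\Big(1+\frac{x_i}{2hr^2}\Big)^{-1/2}\le1.$$
The last step uses $1/(2hr^2)\ge27/32>\sqrt e-1$ and the convexity of $e^{x/2}$ on $[0,1]$. By Jensen's inequality,
$$\mathbb E_{\rho_k}\max_je^{X_{jk}}\le\Big(\sum_j\mathbb E_{\rho_k}e^{X_{jk}/h^2}\Big)^{h^2}\le K^{h^2}.$$
The right side of (8) is at most $\sum_k\rho_k\max_je^{X_{jk}}$. Integrating over $y$ and averaging over $b_0$ gives $\mathcal P_t\le K^{1+h^2}$.

**Lower bound in (b).** Let $h>0$ and $K\ge2$, and put $s=1-1/r$. With probability $w_0\in(0,1)$, draw $u$ from $\mathcal N(0,hsI)$. Otherwise, draw it uniformly from $\Lambda\mathbf e_1,\dots,\Lambda\mathbf e_{K-1}$.

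On the first event, $b\sim\mathcal N(0,(1+s)I/h)$. For large $\Lambda$, condition (6) then holds among the $K-1$ point masses for every $k$, with probability close to one uniformly in $D$.

In the posterior, the remaining component has covariance $\frac{1+rs}{1+s}I$. The logarithm of the ratio of the $k$th weighted peak to the weighted peak of that component is
$$\frac D2\ln(1+rs)-\frac{sh|b|^2}{2(1+s)}+\Lambda b_k-\frac{\Lambda^2}{2h}+\ln\frac{1-w_0}{(K-1)w_0}.$$
Divided by $D$, this converges in probability to $\frac12(\ln r-1+1/r)>0$. So with probability tending to one, the remaining component is everywhere below a tenth of each of the $K-1$ peaks. By Appendix D, the posterior then has at least $K-1$ modes.

Letting $D\to\infty$, then $\Lambda\to\infty$, and then $w_0\to1$ gives $\mathcal P(K,h)\ge K-1$. ∎
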